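# Stability Selection and Derandomized Knockoffs as Gaussian Noise Injection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability selection (SS) and derandomized knockoffs (dKO) rank variables by how often a randomized regression selects them. We study both when the sample size $M$ and the dimension $N$ grow proportionally. Our general results concern the elastic net on independent sub-Gaussian observations with nondegenerate variables and noisy responses. They assume no regression model and no independence among the variables. We prove that resampling gives the same selection probabilities as a weighted fit with explicit Gaussian noise added to the response, on the given data set and for all but $o(N)$ variables. Gaussian knockoffs act as response noise of constant variance together with a data-independent random penalty. If the knockoffs are drawn independently of the data and quadratic forms of the variables concentrate, dKO coincides with subsampling at an explicit rate, with a randomized voting threshold. For the lasso in the iid Gaussian linear model, every dKO selects the same variables, up to $o(N)$, as an ordinary SS. That SS can be a bootstrap, or a subsampling scheme that keeps more than half of the data. In this model, SS with tuned parameters is therefore never less powerful than dKO.

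## 1. Introduction

Variable selection asks which of $N$ explanatory variables matter for a response, given $M$ observations. When $N$ is comparable to $M$, a common strategy is to randomize a sparse regression, repeat it many times, and keep the variables that are selected often. Stability selection (SS) [2] resamples the observations. Derandomized knockoffs (dKO) [3, 4] keep every observation and append fresh artificial variables. The first method seems to pay in sample size and the second in dimension.

Takahashi [1] compared these two costs by the replica method, for the lasso in a linear model with iid Gaussian variables. In his low-noise examples dKO had more power than the ordinary bootstrap, but a bootstrap of size $2M$ had more still. Two questions remain. Does the advantage of tuned resampling hold beyond these examples? And what describes the two methods when the data are not iid Gaussian? The second question is raised at the end of [1].

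We show that the two methods are forms of one procedure, namely adding Gaussian noise to the response. Throughout, $M/N\to\alpha\in(0,\infty)$.

1. **Resampling is noise injection** (Theorem 1). This holds for the elastic net on iid sub-Gaussian observations with nondegenerate variables and noisy responses. It compares selection probabilities on the same data set, on average over the variables.
2. **Gaussian knockoffs are noise injection plus a data-independent penalty** (Theorem 2), under the same assumptions. If the knockoffs are independent of the data and quadratic forms of the variables concentrate, they are equivalent to subsampling at an explicit rate.
3. **In the model of [1], with noise and with the pure lasso, dKO is a special case of SS** (Theorem 3). The selected sets agree up to $o(N)$ variables, and the knockoffs always cost less than half of the sample.

Resampling averages have long been approximated by replica and cavity arguments [5, 6, 7]. The moments $f_1,f_2$ used below come from that literature, and [5, 7] replace resampled observations by Gaussian factors as a heuristic. Asymptotic bias, variance and risk formulas for resampled estimators appear in [8, 9, 10], under regression models with Gaussian or elliptical designs. The closest model-free result is that of Patil and Du [11]. They show that subsampled ridge regression is equivalent to ridge regression with a larger penalty, for variables that are linear images of vectors with independent entries. Their result concerns linear and quadratic functionals of a linear estimator, whereas selection probabilities require the conditional law of a nonlinear one.

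On the knockoff side, the power of a single run is computed in [12], and random extra variables are known to act as a ridge penalty in least squares [13]. Adding noise to the response was proposed as an alternative to bagging by Breiman [14].

Our assumptions are too weak to allow replacing the data by Gaussian data; see [15] for single fits when such universality fails. We therefore leave the data alone and replace the algorithmic randomness, one observation at a time. The tools are Lindeberg's method [16] and leave-one-out expansions [17], and the choice of weights resembles the coherent potential approximation [18]. The main observation is that the cost of one replacement can be made *stationary* in the order parameters of the fit. Errors then feed back only quadratically, and a Gronwall argument shows that the order parameters never move. We never have to compute them.

Section 2 gives the setup, and Sec. 3 develops the replacement method. Section 4 applies it to SS and dKO. Section 5 compares their power, and Sec. 6 concludes.

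### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_q$ for the entrywise $\ell_q$ norm, and $\|\cdot\|_{L^p}$ for moments. Constants $C$ do not depend on $N$. For a random quantity, $U=O(\delta)$ means $\|U\|_{L^p}\le C_p\delta$ for every $p<\infty$. Soft thresholding is $\eta_\lambda(h)=\operatorname{sign}(h)(|h|-\lambda)_+$.

## 2. Setup

### 2.1 Data generation process

The data $D=\{(x_\mu,y_\mu)\}_{\mu\le M}$ are iid copies of $(x,y)\in\mathbb R^N\times\mathbb R$, whose law may depend on $N$. The design matrix is $X$.

**Assumption A.** There is a constant $K$ such that:

- $\|x\|\le K$, and the sub-Gaussian norms of $y$ and of $\sqrt N\,v\cdot x$, for every unit vector $v$, are at most $K$.
- $N\,\mathbb E x_i^2\ge 1/K$ for every $i$, and $\mathbb E[\,|y-m|\mid x]\ge1/K$ for every $x$ and every real $m$.

After enlarging $K$, the bound on $\|x\|$ follows from the sub-Gaussian bound outside an event of probability $e^{-N}$, so it can be arranged by conditioning. The assumption allows nonlinear and heteroscedastic responses, dependent variables, and mixtures of populations with different covariances. It implies $\|X\|=O(1)$ [19, Theorem 5.39 and Remark 5.40].

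One statement also needs the following condition.

**Assumption B.** $\sup_{\|H\|\le1}\operatorname{Var}(x^\top Hx)\to0$.

For example, B holds if $\sqrt N x$ is a bounded linear image of a vector with independent standardized sub-Gaussian entries.

### 2.2 Algorithms

Let $R(w)=\lambda|w|+\kappa w^2/2$ with $\lambda>0$, summed over coordinates when $w$ is a vector. Until Sec. 5 we fix $\kappa>0$. Some such condition is needed, since Assumption A allows duplicated columns.

SS draws iid weights $c_\mu\ge0$ and computes

$$\hat w_{\rm SS}=\arg\min_w\ \sum_\mu\frac{c_\mu}2(y_\mu-x_\mu\cdot w)^2+R(w),\qquad \Pi_{{\rm SS},i}=\mathbb P(\hat w_{{\rm SS},i}\ne0\mid D).$$

Bernoulli$(\pi)$ weights give subsampling, and Poisson$(\mu_B)$ weights give the bootstrap at rate $\mu_B$.

dKO draws $\tilde x_\mu=Px_\mu+z_\mu$ with independent $z_\mu\sim\mathcal N(0,\Lambda/N)$. Here $P,\Lambda$ are deterministic and $\|P\|,\|\Lambda\|\le K$. This is the form of Gaussian model-X knockoffs [3]. For a threshold $Z_{\rm th}>0$ it computes

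$$(\hat w,\hat{\tilde w})_{\rm dKO}=\arg\min_{w,\tilde w}\ \sum_\mu\frac12(y_\mu-x_\mu\cdot w-\tilde x_\mu\cdot\tilde w)^2+R(w)+R(\tilde w),$$

$$\Pi_{{\rm dKO},i}=\mathbb P\big(|\hat w_i|-|\hat{\tilde w}_i|>Z_{\rm th}\mid D\big).$$

We call the case $P=0$, $\Lambda=I$ *independent knockoffs*. They are the valid knockoffs used in [1] for iid Gaussian variables. For other data they are the pseudovariables of [20]. Both methods select $\{i:\Pi_i>\Pi_{\rm th}\}$.

Given functions $a,s$, *noise injection* (NI) draws iid $g_\mu\sim\mathcal N(0,1)$ and computes

$$\hat w_{\rm NI}=\arg\min_w\ \sum_\mu\frac{a(x_\mu)}2\big(y_\mu+s(x_\mu)g_\mu-x_\mu\cdot w\big)^2+R(w).$$

Its selection probability is $\Pi_{{\rm NI},i}=\mathbb P(\hat w_{{\rm NI},i}\neq0\mid D)$.

Write $\theta$ for $w$ or $(w,\tilde w)$, and $\theta_i$ for $w_i$ or $(w_i,\tilde w_i)$. Two randomized estimators on the same data are *equivalent*, written $\hat\theta\simeq\hat\theta'$, if

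$$\frac1N\sum_{i=1}^N\mathbb E\Big(\mathbb E[\phi(\hat\theta_i)\mid D]-\mathbb E[\phi(\hat\theta'_i)\mid D]\Big)^2\to0\tag{1}$$

for every bounded Lipschitz $\phi$. By mollification, it suffices to consider bounded $\phi$ with bounded derivatives of all orders.

## 3. Replacement Method

In this section we fix $\varepsilon\in(0,1]$ and replace $R$ by

$$R_\varepsilon(w)=\lambda\sqrt{w^2+\varepsilon^2}+\kappa w^2/2 .$$

We also fix a smooth test function $\phi$. Constants may depend on $\varepsilon$ and $\phi$.

### 3.1 Replicated system

Expanding the square in (1) produces two fits to the same data with independent algorithmic randomness. We therefore take two replicas $\Theta=(\theta^1,\theta^2)$ and the penalty

$$\mathcal R(\Theta)=R_\varepsilon(\theta^1)+R_\varepsilon(\theta^2)+t\Phi(\Theta),\qquad\Phi(\Theta)=\sum_i\phi(\theta^1_i)\phi(\theta^2_i).$$

The coupling $t\ge0$ is small enough that $\nabla^2\mathcal R\succeq\kappa/2$. The penalty is a sum of functions of disjoint groups of at most four coordinates, each with bounded derivatives of orders two to four.

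A *block* $B=(A,b)$ is a random term $\frac12\|b-A\Theta\|^2$, where $A$ has at most four rows. We require $b=O(1)$ and $Av=O(N^{-1/2})$ uniformly over unit vectors $v$. Thus $\|A\|=O(1)$, and

$$Av=O(\delta/\sqrt N)\quad\text{whenever $v$ is independent of $A$ and $\|v\|=O(\delta)$.}\tag{2}$$

A *system* $\mathcal S$ is the sum of $\mathcal R$ and at most $M+N$ independent blocks. Let $F$ be its minimum, $\hat\Theta$ its minimizer, $H$ its Hessian at $\hat\Theta$, and $Q=H^{-1}$. Then $\|Q\|\le2/\kappa$, and comparison with $\Theta=0$ gives $\|\hat\Theta\|=O(\sqrt N)$.

For a block independent of $\mathcal S$, define

$$r=b-A\hat\Theta,\qquad\Gamma=AQA^\top,\qquad\omega=(I+\Gamma)^{-1}r .$$

All three are $O(1)$.

**Lemma 1.** *Let $\mathcal S,B,B'$ be independent. A superscript $+$ refers to $\mathcal S+B$, and a prime refers to $B'$.*

*(a) $F^+-F=\frac12r\cdot\omega+O(N^{-1/2})$ and $\|\hat\Theta^+-\hat\Theta-QA^\top\omega\|=O(N^{-1/2})$.*

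*(b) $\Gamma'^+-\Gamma'=O(1/N)$ and $\mathbb E_B[r'^+(r'^+)^\top]-r'r'^\top=O(1/N)$.*

*(c) $\Gamma=A(\mathbb EQ)A^\top+O(N^{-1/2})$.*

*(d) Raising the coupling from $0$ to $t$ changes $r$ and $\Gamma$ by $O(t)$.*

*Proof.* (a) Put $\delta^\circ=QA^\top\omega$. By (2), every entry of $QA^\top$ is $O(N^{-1/2})$. Hence $\|\delta^\circ\|_4^2$ and $\|\delta^\circ\|_3^3$ are $O(N^{-1/2})$.

We have $H\delta^\circ=A^\top(r-A\delta^\circ)$. So the gradient of the new objective at $\hat\Theta+\delta^\circ$ is just the Taylor remainder of $\nabla\mathcal R$, which has norm at most $C\|\delta^\circ\|_4^2$. The value at that point is

$$F+\tfrac12\omega^\top\Gamma\omega+\tfrac12\|\omega\|^2+O(N^{-1/2}).$$

Strong convexity gives both claims.

(b) Put $\delta=\hat\Theta^+-\hat\Theta$ and $V=QA'^\top$. Both have $\ell_4$ norm $O(N^{-1/4})$. Write $W=H^+-H=A^\top A+E$, where $E$ is the change in $\nabla^2\mathcal R$. The resolvent identity gives

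$$\Gamma'^+-\Gamma'=-V^\top WV+V^\top WQ^+WV .$$

We have $AV=O(N^{-1/2})$ by (2), and $\|EV\|\le C\|\delta\|_4\|V\|_4=O(N^{-1/2})$. So every term except $V^\top EV$ is $O(1/N)$.

An entry of $V^\top EV$ equals $q\cdot\delta$ up to $C\|V\|_4^2\|\delta\|_4^2=O(1/N)$. Here $q$ is $\nabla^3\mathcal R(\hat\Theta)$ contracted with two columns of $V$. It is independent of $B$, and $\|q\|\le C\|V\|_4^2=O(N^{-1/2})$. Hence $q\cdot\delta^\circ=(AQq)\cdot\omega=O(1/N)$ by (2), and $q\cdot(\delta-\delta^\circ)=O(1/N)$ by (a). This proves the first claim.

Next, $r'^+=r'-A'\delta$ with $A'\delta=O(N^{-1/2})$. By Cauchy–Schwarz,

$$\|\mathbb E_BA^\top\omega\|=\sup_{\|v\|=1}\mathbb E_B[\omega\cdot Av]=O(N^{-1/2}).$$

So $\|\mathbb E_B\delta\|=O(N^{-1/2})$ and $A'\mathbb E_B\delta=O(1/N)$. This proves the second claim.

(c) Reveal the blocks of $\mathcal S$ one at a time. By (b), the martingale increments of $\Gamma$ are $O(1/N)$. Apply Burkholder's inequality.

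(d) Since $\|\nabla\Phi\|\le C\sqrt N$, the minimizer moves by at most $Ct\sqrt N$. By (2), $r$ changes by $O(t)$. The Hessian changes by a block-diagonal matrix of Frobenius norm at most $Ct\sqrt N$. So $\Gamma$ changes by at most $Ct\sqrt N\,\|Q_tA^\top\|_4\|Q_0A^\top\|_4=O(t)$. ∎

### 3.2 Order parameters and replacement rules

Take a fresh observation $(x,y)$. For SS put $u=x$ and $z=0$. For dKO put $u=(x,Px)$, and let $z$ be fresh knockoff noise placed on the $\tilde w$ coordinates. Viewing $u$ and $z$ as vectors of replica 1, define the *order parameters* of a system by

$$\chi(x)=u^\top(\mathbb EQ)u,\qquad\mathcal E(x)=\mathbb E[(y-u\cdot\hat\Theta)^2\mid x],$$

$$\tilde\chi=\mathbb E\,z^\top Qz,\qquad\tilde v=\mathbb E(z\cdot\hat\Theta)^2 .$$

Thus $\chi$ is a leverage and $\mathcal E$ is a prediction error. We have $\chi,\tilde\chi,\tilde v\le C$ and $K^{-2}\le\mathcal E=O(1)$.

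A subscript $0$ denotes the values for the smoothed SS or dKO fit itself, with $t=0$. For these values the bounds are uniform in $\varepsilon$. Set

$$d(\mathcal S)=\|\chi-\chi_0\|_{L^3}+\|\mathcal E-\mathcal E_0\|_{L^3}+|\tilde\chi-\tilde\chi_0|+|\tilde v-\tilde v_0| .$$

By Lemma 1, adding or removing a block changes every order parameter by $O(1/N)$, and the coupling changes it by $O(t)$.

We use four kinds of rows. In the last one, $x'$ is an independent copy of $x$, so that row does not involve the data.

| Row | Term in the objective | Cost $\Psi$ |
|---|---|---|
| weighted | $\frac c2(y-u\cdot\theta)^2$ | $\mathbb E_c\dfrac{c\,\mathcal E}{1+c\chi}$ |
| noisy | $\frac a2(y+sg-u\cdot\theta)^2$ | $\dfrac{\mathcal E+s^2}{1/a+\chi}$ |
| knockoff | $\frac12(y-(u+z)\cdot\theta)^2$ | $\dfrac{\mathcal E+\tilde v}{1+\chi+\tilde\chi}$ |
| dummy | $\dfrac{(\mathcal E_0(x')^{1/2}-z\cdot\theta)^2}{2(1+\chi_0(x'))}$ | $\dfrac{\mathcal E_0+\tilde v}{1+\chi_0+\tilde\chi}$ |

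The costs are functions of $x$ and of the order parameters. Their meaning appears in Step 1 below. There are three replacement rules.

**Rule I** (SS, with a fixed nonconstant law of $c$ having all moments). Replace a weighted row by a noisy row, with

$$\frac a{1+a\chi_0}=f_1,\qquad s^2=\Big(\frac{f_2}{f_1^2}-1\Big)\mathcal E_0,\qquad f_k(x)=\mathbb E_c\Big(\frac c{1+c\chi_0(x)}\Big)^k.\tag{3}$$

**Rule II** (dKO). Replace a knockoff row by a dummy row and a noisy row, with $a=1/(1+\tilde\chi_0)$ and $s^2=\tilde v_0$.

**Rule III** (independent knockoffs, under Assumption B). Replace a knockoff row by a dummy row and a weighted row with $c=\ell^{-1}{\rm Bernoulli}(\pi)$. With bars denoting averages over $x$, take

$$\pi=\frac{\bar{\mathcal E}_0}{\bar{\mathcal E}_0+\tilde v_0},\qquad\ell=\pi(1+\bar\chi_0+\tilde\chi_0)-\bar\chi_0 .\tag{4}$$

Under B, $\chi(x)-\bar\chi\to0$ in every $L^p$, uniformly over systems, because $\chi$ is a bounded quadratic form in $x$.

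Rule III makes sense only if $\ell>0$. We claim that

$$\ell\ge1-o(1).\tag{5}$$

Let $e_\mu$ be the residuals of the smoothed dKO fit. Optimality in $\tilde w$ gives

$$\sum_\mu e_\mu\,z_\mu\cdot\hat{\tilde w}=\hat{\tilde w}\cdot\nabla R_\varepsilon(\hat{\tilde w})\ge0 .$$

Put $f=1/(1+\bar\chi_0+\tilde\chi_0)$, and let $\hat\theta^-$ be the fit without observation 1. By Lemma 1(a),(c) and the concentration of Gaussian quadratic forms, up to errors that vanish in every $L^p$,

$$e_1=f\,\big(y_1-(u_1+z_1)\cdot\hat\theta^-\big),\qquad z_1\cdot\hat\theta=z_1\cdot\hat\theta^-+\tilde\chi_0e_1 .$$

Taking the expectation of the product gives

$$0\le-f\tilde v_0+\tilde\chi_0f^2(\bar{\mathcal E}_0+\tilde v_0)+o(1).$$

This says $(1-\pi)/f\le\tilde\chi_0+o(1)$, which is (5).

### 3.3 The replacement theorem

**Proposition 1.** *Assume A and use the penalty $R_\varepsilon$. Applying Rule I, II or III to all $M$ observations gives an estimator equivalent to the original one.*

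*Proof.* One observation contributes one block, made of its rows in both replicas. We apply the rule in replica 1. Replica 2 uses either the old rows throughout or the new rows throughout. Below, $\delta_N\ge N^{-1/2}$ is a sequence tending to zero.

**Step 1: one replacement.** Let $G$ be the total cost of the new rows minus the cost of the old row, and let $G_0$ be $\mathbb E_xG$ at the order parameters with subscript $0$. We show that for every system $\mathcal S$,

$$\big|\mathbb EF(\mathcal S+B^{\rm new})-\mathbb EF(\mathcal S+B^{\rm old})-\tfrac12G_0\big|\le C\big(d(\mathcal S)^2+t^2+\delta_N\big).\tag{6}$$

Split the block by replicas, and put $\omega_j=(I+\Gamma_{jj})^{-1}r_j$ for $j=1,2$. The part of $Q$ joining the two replicas has norm at most $Ct$. Therefore

$$r\cdot\omega=r_1\cdot\omega_1+r_2\cdot\omega_2-2(A_1^\top\omega_1)^\top Q(A_2^\top\omega_2)+O(t^2).\tag{7}$$

The second term is the same for the old and the new block.

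For the first term, Lemma 1(c), (2) and Gaussian concentration give

$$u^\top Qu=\chi(x)+O(N^{-1/2}),\quad z^\top Qz=\tilde\chi+O(N^{-1/2}),\quad u^\top Qz=O(N^{-1/2}).$$

Since $g$ and $z$ are centered, $\mathbb E[r_1\cdot\omega_1]$ is the sum of $\mathbb E_x\Psi$ over the rows, up to $O(N^{-1/2})$. So the new and old first terms differ in expectation by $\mathbb E_xG$, up to the same error.

The rules were chosen so that *all first derivatives of $G$ in $(\chi,\mathcal E,\tilde\chi,\tilde v)$ vanish at the values with subscript $0$*.

- For Rule I, the conditions $\partial_{\mathcal E}G=0$ and $\partial_\chi G=0$ are the two equations in (3), for each $x$.
- For Rule II it is immediate, for each $x$, from
$$G=\frac{\mathcal E+\tilde v_0}{1+\chi+\tilde\chi_0}+\frac{\mathcal E_0+\tilde v}{1+\chi_0+\tilde\chi}-\frac{\mathcal E+\tilde v}{1+\chi+\tilde\chi}.$$
- For Rule III, Assumption B lets us replace $\chi,\chi_0$ by their averages at a cost $\delta_N$. Then $\mathbb E_xG$ is the previous expression in the averaged parameters, with first term $\pi\bar{\mathcal E}/(\ell+\bar\chi)$. Its derivatives vanish by (4).

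The function $G$ is affine in $(\mathcal E,\tilde v)$, and $s^2\le C\mathcal E_0$. So $G$ differs from its base value by at most $C(1+\mathcal E_0)$ times the sum of the squared deviations of the four parameters. Hölder's inequality gives

$$|\mathbb E_xG-G_0|\le C(d^2+\delta_N).$$

For the third term in (7), write $A_1^\top\omega_1=\beta u+\beta'z$ with scalars $\beta,\beta'=O(1)$. The part along $z$ contributes $O(N^{-1/2})$, since $z$ is independent of $QA_2^\top\omega_2$. Averaging $\beta$ over the randomness $(c,g,z)$ of replica 1 gives

$$(y-u\cdot\hat\Theta)\,\partial_{\mathcal E}\Psi+O(N^{-1/2}),$$

where $\Psi$ is the cost of the row that contains $u$. The new and old averages therefore differ by $(y-u\cdot\hat\Theta)\,\partial_{\mathcal E}G$, and $\|\partial_{\mathcal E}G\|_{L^3}\le C(d+\delta_N)$. This is multiplied by $u^\top QA_2^\top\omega_2=O(t)$, so the contribution is at most $Ct(d+\delta_N)$. With Lemma 1(a), this proves (6).

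**Step 2: the order parameters do not move.** Let $\mathcal S_k$ be the system with $t=0$ in which the first $k$ observations have been replaced. Put

$$d_k=d(\mathcal S_k),\qquad\Xi_k=\delta_N+\frac1N\sum_{l<k}d_l^2\le C .$$

Let $\mathcal S_k(m,t)$ be $\mathcal S_k$ with coupling $t$ and with $m\le N$ extra iid blocks, which we call probes.

The systems $\mathcal S_l(m,t)$ and $\mathcal S_{l+1}(m,t)$ arise by adding one block to a common system. That system has $d\le d_l+C(m/N+t+1/N)$. Sum (6) over $l<k$, and subtract the same sum with $m=t=0$. The constant $G_0$ cancels. Writing $\Upsilon_k(m,t)=\mathbb EF(\mathcal S_k(m,t))-\mathbb EF(\mathcal S_k)$, we obtain

$$|\Upsilon_k(m,t)-\Upsilon_0(m,t)|\le CN\big(\Xi_k+m^2/N^2+t^2\big).\tag{8}$$

We now use probes to measure the order parameters. Let $\psi(x)\ge0$ satisfy $\mathbb E\psi=1$ and $\|\psi\|_{L^{6/5}}\le2$, and let $j\in\{0,1\}$. A probe is the row $\frac12(y+jg-u\cdot\theta^1)^2$, with the law of $x$ tilted by $\psi$. By Hölder's inequality it is a block, with constants that do not depend on $\psi$. Lemma 1 gives

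$$\Upsilon_k(m,0)=\frac m2\,\mathbb E\Big[\psi\,\frac{\mathcal E_k+j}{1+\chi_k}\Big]+O\Big(\frac{m^2}N+\frac m{\sqrt N}\Big),$$

where $\chi_k,\mathcal E_k$ belong to $\mathcal S_k$. Insert this in (8) with $m=\lceil N\min(1,\sqrt{\Xi_k})\rceil$. This gives

$$\Big|\mathbb E\,\psi\Big(\frac{\mathcal E_k+j}{1+\chi_k}-\frac{\mathcal E_0+j}{1+\chi_0}\Big)\Big|\le C\sqrt{\Xi_k}.$$

Every $h$ with $\|h\|_{L^{6/5}}\le1$ equals $(1+h_+)-(1+h_-)$, and each bracket is an allowed $\psi$ times a number at most 2. By duality, the difference in parentheses has $L^6$ norm at most $C\sqrt{\Xi_k}$.

Subtracting the cases $j=1$ and $j=0$ bounds $\|\chi_k-\chi_0\|_{L^6}$. The case $j=0$ and Hölder's inequality then bound $\|\mathcal E_k-\mathcal E_0\|_{L^3}$. The probes $\frac12(j-z\cdot\theta^1)^2$ treat $\tilde\chi$ and $\tilde v$ in the same way. Hence

$$d_k^2\le C\Big(\delta_N+\frac1N\sum_{l<k}d_l^2\Big).$$

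Gronwall's inequality gives $\Xi_M\le C\delta_N$.

**Step 3: conclusion.** The function $\Phi$ is $C\sqrt N$-Lipschitz. Strong convexity therefore gives

$$\Upsilon_k(0,t)=t\,\mathbb E\Phi(\hat\Theta_k)+O(t^2N),$$

where $\hat\Theta_k$ minimizes $\mathcal S_k$. Take $t=\sqrt{\delta_N}$ in (8). Then

$$\frac1N\big|\mathbb E\Phi(\hat\Theta_M)-\mathbb E\Phi(\hat\Theta_0)\big|\le C\sqrt{\delta_N}.$$

At $t=0$ the replicas are independent given $D$. Let $p_i$ and $p_i'$ be the conditional means of $\phi(\hat\theta_i)$ for the old and new estimators. The two choices for replica 2 show that $N^{-1}\sum_i\mathbb E[(p_i'-p_i)p_i]$ and $N^{-1}\sum_i\mathbb E[(p_i'-p_i)p_i']$ both tend to zero. Their difference is (1). ∎

## 4. Noise-injection Picture

We now remove the smoothing. Constants $C$ no longer depend on $\varepsilon$. We use two elementary facts.

First, $0\le R_\varepsilon-R\le\lambda\varepsilon$ in each coordinate. By strong convexity,

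$$\text{smoothing moves any of our minimizers by at most }C\sqrt{\varepsilon N}.\tag{9}$$

Second, consider a row with weight $c$ and vector of variables $u$. Let $e$ be its residual in the fit, and $r$ its residual in the fit that omits it. Then

$$\frac{|r|}{1+c\|u\|^2/\kappa}\le|e|\le|r|.\tag{10}$$

Indeed, the row acts on the rest of the objective as the linear force $ceu$, and the minimizer is a monotone $1/\kappa$-Lipschitz function of the force. In particular all residuals are $O(1)$, with or without smoothing.

For SS or NI, let $v$ be the vector of residuals multiplied by their weights. Define the *local field* $h=\hat w+X^\top v$. Optimality says $(X^\top v)_i\in\partial R(\hat w_i)$, so

$$\hat w_i=\eta_\lambda(h_i)/(1+\kappa).$$

Thus variable $i$ is selected exactly when $|h_i|>\lambda$.

**Lemma 2.** *Assume A. For NI with $1/C\le a\le C$ and $s\ge1/C$, we have $\mathbb P(h_i\in I)\le C'|I|+o(1)$, uniformly over $i$ and intervals $I$.*

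*Proof.* Let $X_i$ be column $i$. Condition on data with $\|X\|\le C$ and $\|X_i\|\ge1/C$, an event of probability $1-o(1)$.

Drop the penalty on $w_i$, and minimize the objective over the other coordinates. This leaves a convex function $V(w_i)$. By the Schur complement formula it is $m$-strongly convex, with

$$m=X_i^\top\big(\operatorname{diag}(a)^{-1}+X_{-i}X_{-i}^\top/\kappa\big)^{-1}X_i\ge1/C .$$

Adding $\tau X_i$ to the responses translates $V$ by $\tau$. So $\gamma=h_i-\hat w_i$ satisfies $\gamma=-V'(\hat w_i-\tau)$. Both $\hat w_i$ and $\gamma$ are nondecreasing functions of $h_i$. Comparing two values of $\tau$ gives

$$|\Delta\tau|\le|\Delta\hat w_i|+|\Delta\gamma|/m\le C|\Delta h_i| .$$

The component of $g$ along $(X_{\mu i}/s(x_\mu))_\mu$ produces exactly such a shift, with $\tau$ Gaussian of standard deviation at least $1/C$. Condition on the orthogonal component. ∎

### 4.1 SS

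Let $e_1=y_1-x_1\cdot\hat w_{\rm SS}$ be a residual of the resampled fit. Define

$$a(x)=\frac{\mathbb E[\,c_1|e_1|\mid x_1=x]}{\mathbb E[\,|e_1|\mid x_1=x]},\qquad s(x)^2=\mathbb E\Big[\Big(\frac{c_1}{a(x)}-1\Big)^2e_1^2\ \Big|\ x_1=x\Big].\tag{11}$$

**Theorem 1.** *Assume A and $\kappa>0$. Let the weights have a fixed nonconstant law with all moments finite. Then NI with the parameters (11) satisfies $\hat w_{\rm NI}\simeq\hat w_{\rm SS}$, and*

$$\frac1N\sum_{i=1}^N\mathbb E\,|\Pi_{{\rm SS},i}-\Pi_{{\rm NI},i}|\to0 .$$

*Proof.* The residual $r$ in (10) is independent of $c_1$, and $\mathbb E[|r|\mid x_1]\ge1/K$. It follows that the denominator in (11) is at least $1/C$, that $1/C\le a\le C$, and that $1/C\le s=O(1)$.

Call a quantity *negligible* if its $L^2$ norm tends to zero as $N\to\infty$ and then $\varepsilon\to0$. A negligible quantity that is $O(1)$ uniformly in $\varepsilon$ tends to zero in every $L^p$, by interpolation.

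Let $a_\varepsilon,s_\varepsilon$ be given by (3), and let $e_1^\varepsilon$ be the residual of the smoothed fit. By Lemma 1,

$$e_1^\varepsilon=\frac{r^\varepsilon}{1+c_1\chi_0(x_1)}+o(1)\quad\text{in every }L^p,$$

where $r^\varepsilon$ is the leave-one-out residual. We also have the identity

$$\frac c{1+c\chi}-\frac a{1+a\chi}=\frac{c-a}{(1+c\chi)(1+a\chi)} .$$

Together these show that substituting $e_1^\varepsilon$ in (11) gives $a_\varepsilon$ and $s_\varepsilon$ up to $o(1)$. By (9), exchangeability and $\|X\|=O(1)$, the difference $e_1-e_1^\varepsilon$ is negligible. Hence so are $a-a_\varepsilon$ and $s-s_\varepsilon$.

Changing $(a,s)$ to $(a_\varepsilon,s_\varepsilon)$ changes the gradient of the NI loss at $\hat w_{\rm NI}$ by $X^\top$ times a vector with negligible entries. Use strong convexity and (9). For SS and for NI, the fit is then within a negligible multiple of $\sqrt N$ of its counterpart in Proposition 1. By (10) and interpolation, the same holds for $v$, and therefore for $h$.

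In the smoothed fits, $h_i=\hat w_i+R_\varepsilon'(\hat w_i)$ is a Lipschitz function of $\hat w_i$. Proposition 1 thus gives equivalence of the smoothed local fields for each $\varepsilon$. Letting $\varepsilon\to0$ gives $h_{\rm SS}\simeq h_{\rm NI}$, and so $\hat w_{\rm SS}\simeq\hat w_{\rm NI}$.

Finally, approximate $\mathbf 1(|h|>\lambda)$ by a Lipschitz function that agrees with it when $\big||h|-\lambda\big|>\delta$. The expected fraction of the remaining coordinates is at most $C\delta+o(1)$. For NI this is Lemma 2, and for SS it follows by equivalence. Let $\delta\to0$. ∎

### 4.2 dKO

For the unsmoothed dKO fit and fresh $(x,y,z)$, put

$$\mathcal E_*=\mathbb E(y-x\cdot\hat w)^2,\qquad\tilde v_*=\mathbb E(z\cdot\hat{\tilde w})^2 .$$

**Theorem 2.** *Assume A and $\kappa>0$.*

*(i) There are numbers $a\in[1/C,1]$ and $s$ with $s^2=\tilde v_*+o(1)$, and a random convex quadratic $\mathcal Q$ independent of $(D,g)$, such that $(\hat w,\hat{\tilde w})_{\rm dKO}$ is equivalent to*

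$$\arg\min_{w,\tilde w}\ \frac a2\big\|y+sg-X(w+P^\top\tilde w)\big\|^2+\mathcal Q(\tilde w)+R(w)+R(\tilde w).\tag{12}$$

*(ii) Suppose also that B holds and the knockoffs are independent. There are $\ell\in[1/2,C]$ and*

$$\pi=\frac{\mathcal E_*}{\mathcal E_*+\tilde v_*}+o(1)$$

*such that SS with Bernoulli$(\pi)$ weights and penalty $\ell R$ satisfies $\hat w_{\rm SS}\simeq\hat w_{\rm dKO}$. Moreover, there is a random variable $T\ge0$, independent of the data and the subsample, such that for every $Z_{\rm th}>0$,*

$$\frac1N\sum_{i=1}^N\mathbb E\,\Big|\Pi_{{\rm dKO},i}-\mathbb P\big(|\hat w_{{\rm SS},i}|>Z_{\rm th}+T\mid D\big)\Big|\to0 .$$

*The numbers $a,s,\ell,\pi$ and the laws of $\mathcal Q$ and $T$ may depend on $N$.*

*Proof.* Apply Proposition 1 with Rule II, and for (ii) also with Rule III. Let $\mathcal Q$ be the sum of the dummy rows.

All the estimators satisfy $\mathbb E\|\hat\theta\|^2\le CN$, so (1) needs checking only on a countable family of test functions. We can therefore choose $\varepsilon_N\to0$ so slowly that the equivalences and (5) still hold. By (9) the smoothing can then be removed. It also gives $\tilde v_0=\tilde v_*+o(1)$, and $\bar{\mathcal E}_0=\mathcal E_*+o(1)$ when $P=0$. This proves (i).

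For independent knockoffs, both new objectives separate in $w$ and $\tilde w$. The $\tilde w$ part is $\tilde w^\circ=\arg\min(\mathcal Q+R)$. It is independent of everything in the $w$ part, and its coordinates are identically distributed. Thus

$$(\hat w,\hat{\tilde w})_{\rm dKO}\simeq(\hat w_{\rm NI},\tilde w^\circ)\simeq(\hat w_{\rm SS},\tilde w^\circ).\tag{13}$$

Take $T=|\tilde w^\circ_1|$. It remains to pass from Lipschitz test functions to the vote.

We first show $\tilde v_*\ge1/C$. Let $e^{(i)}$ be the residual vector of the fit without the knockoff column $\tilde X_i$. By (10) and Assumption A, $\mathbb E\|e^{(i)}\|^2\ge N/C$. Also $\|e^{(i)}\|\le\|y\|$. By the Paley–Zygmund inequality, $\|e^{(i)}\|^2\ge N/C$ with probability at least $1/C$. Since $\tilde X_i$ is Gaussian and independent of $e^{(i)}$, we get $|\tilde X_i\cdot e^{(i)}|>2\lambda$ with probability at least $1/C$.

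Now drop the penalty on $\tilde w_i$ and minimize over the other coordinates. The resulting function of $\tilde w_i$ has a $\|\tilde X_i\|^2$-Lipschitz derivative, equal to $-\tilde X_i\cdot e^{(i)}$ at zero. Hence

$$|\hat{\tilde w}_i|\ge\frac{(|\tilde X_i\cdot e^{(i)}|-\lambda)_+}{\|\tilde X_i\|^2+\kappa},$$

which gives $\tilde v_*\ge1/C$.

Lemma 2 therefore applies to the middle estimator in (13). Conditioning on $\tilde w^\circ$ shows that, for $\delta<Z_{\rm th}$, the statistic $|\hat w_{{\rm NI},i}|-|\tilde w_i^\circ|$ is within $\delta$ of $Z_{\rm th}$ with probability at most $C\delta+o(1)$. By (13), the same bound holds for the other two estimators on average over $i$. Conclude as in Theorem 1. ∎

## 5. Performance Comparison

We now take the setting of [1]. Let $x\sim\mathcal N(0,I/N)$ and $y=x\cdot w_0+\epsilon$, where $\epsilon\sim\mathcal N(0,\Delta)$ and $\Delta>0$. The entries of $w_0$ are iid copies of a sub-Gaussian variable $W$ with $0<\mathbb P(W\ne0)<1$. The knockoffs are independent and the penalty is the pure lasso, $\kappa=0$.

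One knockoff fit is a lasso with $2N$ Gaussian columns. Let $\xi\sim\mathcal N(0,1)$. By [21, Propositions 1.3 and 1.4], for each $\lambda>0$ there are $\sigma,\vartheta>0$ with

$$\alpha\sigma^2=\mathcal E+\tilde v,\qquad\lambda=\vartheta(\alpha-\varrho-\tilde\varrho),\tag{14}$$

where

$$\mathcal E=\Delta+\mathbb E\big(\eta_\vartheta(W+\sigma\xi)-W\big)^2,\qquad\tilde v=\mathbb E\,\eta_\vartheta(\sigma\xi)^2,$$

$$\varrho=\mathbb P(|W+\sigma\xi|>\vartheta),\qquad\tilde\varrho=\mathbb P(|\sigma\xi|>\vartheta).$$

**Theorem 3.** *In this model, fix the penalty $\lambda>0$ of dKO and put $\pi=\mathcal E/(\mathcal E+\tilde v)$. Then $1/2<\pi<1$. Consider either of the following versions of SS:*

- *subsampling at rate $\pi$, with penalty $\vartheta(\pi\alpha-\varrho)>0$;*
- *the bootstrap, with a suitable finite rate $\mu_B$ and a suitable positive penalty.*

*For every $Z_{\rm th}>0$ and $\Pi_{\rm th}\in(0,1)$ there is $\Pi'_{\rm th}$ such that*

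$$\frac1N\Big|\{i:\Pi_{{\rm dKO},i}>\Pi_{\rm th}\}\ \triangle\ \{i:\Pi_{{\rm SS},i}>\Pi'_{\rm th}\}\Big|\to0\quad\text{in probability.}$$

*In particular, every limiting pair of false discovery rate and true positive rate attained by dKO is attained by SS.*

*Proof.* **Step 1: matching the parameters.** The risk of soft thresholding increases with $|W|$, so $\mathcal E>\tilde v>0$ and $1/2<\pi<1$. Gaussian integration by parts gives

$$\tilde v\le\mathbb E[\sigma\xi\,\eta_\vartheta(\sigma\xi)]=\sigma^2\tilde\varrho .$$

With (14), this yields

$$\pi\alpha=\alpha-\tilde v/\sigma^2\ge\alpha-\tilde\varrho>\varrho .\tag{15}$$

For a number $\chi>0$ write $f_k=\mathbb E(c/(1+c\chi))^k$. We choose the weights and $\chi$ so that

$$\alpha f_1\chi=\varrho,\qquad f_1^2/f_2=\pi,\tag{16}$$

and give SS the penalty $\alpha f_1\vartheta$. For Bernoulli$(\pi)$ weights, (15) shows that such a $\chi$ exists, and the penalty is the stated one.

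For Poisson weights with $1-e^{-\mu_B}>\varrho/\alpha$, the first equation determines $\chi$ as a continuous function of $\mu_B$. As $1-e^{-\mu_B}\downarrow\varrho/\alpha$, the variable $c\chi/(1+c\chi)$ tends to an indicator, so $f_1^2/f_2\to\varrho/\alpha$. As $\mu_B\to\infty$ it tends to a constant, so $f_1^2/f_2\to1$. By (15), some finite $\mu_B$ solves (16).

**Step 2: the joint law of several runs.** Take finitely many independent runs of SS and of dKO on the same data. We use common notation for them.

- For an SS run, let $\mathbf X=X$, $\beta_0=w_0$ and $\varrho_*=\varrho$.
- For a dKO run, let $\mathbf X=[X,\tilde X]$, $\beta_0=(w_0,0)$, $\varrho_*=\varrho+\tilde\varrho$ and $c\equiv1$. Define $\chi$ by $\alpha f_1\chi=\varrho_*$.

In both cases the penalty is $\alpha f_1\vartheta$. Put $\gamma=c/(f_1(1+c\chi))$. This variable is bounded, and by (14)–(16),

$$\mathbb E\gamma=1,\qquad\varrho_*\,\mathbb E\gamma^2<\alpha .\tag{17}$$

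For each run consider the message passing iteration

$$\beta^t=\eta_\vartheta(Y^t),\qquad r^t=y-\mathbf X\beta^t+\frac{\varrho_*}\alpha\gamma r^{t-1},\qquad Y^{t+1}=\beta^t+\frac1\alpha\mathbf X^\top(\gamma r^t).$$

Products with $\gamma$ are entrywise. Following [22], we start at stationarity: $r^{-1}=0$ and $Y^0=\beta_0+\sigma\xi^0$, with a fresh standard Gaussian vector $\xi^0$.

We apply the matrix-valued state evolution theorem [23, Theorem 1 and Sec. 3.3] to the matrix formed by $X$ and all the knockoff copies. It states the following for runs $k,l$ and finitely many times. Under uniformly pseudo-Lipschitz test functions, the vectors $Y^{k,t}-\beta_0$ with $t\ge1$ behave like centered Gaussian vectors with iid coordinates $U^{k,t}$, independent of $w_0$ and the initializations. Moreover,

$$\mathbb E\,U^{k,t+1}U^{l,s+1}=\frac{\mathbb E[\gamma^k\gamma^l]}\alpha\lim\frac{r^{k,t}\cdot r^{l,s}}M,$$

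$$\lim\frac{r^{k,t}\cdot r^{l,s}}M=\Delta+\lim\frac{(\beta^{k,t}-\beta_0)\cdot(\beta^{l,s}-\beta_0)}N .$$

We draw three consequences.

First, every $U^{k,t}$ has variance $\sigma^2$, by (14) and (16).

Second, within one run the covariance at consecutive times evolves by a power series with nonnegative coefficients, by the Hermite expansion. This map fixes $\sigma^2$ and has slope $\varrho_*\mathbb E\gamma^2/\alpha<1$ there. It is thus a contraction on $[0,\sigma^2]$, and

$$\lim_{t\to\infty}\lim_{N\to\infty}\frac{\|\beta^t-\beta^{t-1}\|+\|r^t-r^{t-1}\|}{\sqrt N}=0 .\tag{18}$$

Third, for different runs $\mathbb E[\gamma^k\gamma^l]=1$, and their knockoff columns are disjoint. So their equal-time covariance starts from $q_0=0$ and obeys

$$q_{t+1}=\frac1\alpha\Big(\Delta+\mathbb E\big[(\eta_\vartheta(W+U)-W)(\eta_\vartheta(W+U')-W)\big]\Big),$$

where $U,U'$ have variance $\sigma^2$ and covariance $q_t$. *This recursion is the same for SS–SS, SS–dKO and dKO–dKO pairs.* It increases to a limit $\tau^2$ with $0<\tau^2\le\mathcal E/\alpha<\sigma^2$.

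Lemma 3 in the Appendix shows that each lasso fit equals $\eta_\vartheta(\hat Y)$, for a vector $\hat Y$ that $Y^t$ approximates as $t\to\infty$. Hence the joint empirical law of $w_{0,i}$ and the fields $\hat Y^k_i$ converges to that of $W$ and

$$W+\tau\xi+\sqrt{\sigma^2-\tau^2}\,\xi^k .$$

The corresponding knockoff fields converge jointly to $\sigma\tilde\xi^k$. Here $\xi,\xi^k,\tilde\xi^k$ are independent standard Gaussians, and $\xi$ is shared by all runs of both methods.

**Step 3: the votes.** The boundaries of the voting events have limiting probability zero. The vote frequency over $n$ runs is within $n^{-1/2}$ of the selection probability in $L^2$, and the same holds in the limiting model. Letting $n\to\infty$, the empirical law of $(w_{0,i},\Pi_{{\rm SS},i},\Pi_{{\rm dKO},i})$ converges to that of

$$\big(W,\ H_{\rm SS}(|W+\tau\xi|),\ H_{\rm dKO}(|W+\tau\xi|)\big),$$

where

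$$H_{\rm SS}(m)=\mathbb P\big(|m+\sqrt{\sigma^2-\tau^2}\,\xi^1|>\vartheta\big),$$

$$H_{\rm dKO}(m)=\mathbb P\big(|m+\sqrt{\sigma^2-\tau^2}\,\xi^1|>\vartheta+Z_{\rm th}+|\eta_\vartheta(\sigma\tilde\xi^1)|\big).$$

Both functions are continuous and increase strictly to 1 on $[0,\infty)$. Put

$$m_*=\inf\{m\ge0:H_{\rm dKO}(m)>\Pi_{\rm th}\},\qquad\Pi'_{\rm th}=H_{\rm SS}(m_*).$$

In the limit, both methods select on the event $|W+\tau\xi|>m_*$. This event has positive probability and a null boundary, which proves the theorem. ∎

The constant $1/2$ cannot be improved. For $\alpha>2$ and $\lambda\downarrow0$, (14) gives $\vartheta/\sigma\to0$. Then $\pi=1-\tilde v/(\alpha\sigma^2)\to1-1/\alpha$, which approaches $1/2$ as $\alpha\downarrow2$.

## 6. Summary and Discussion

For the elastic net under Assumption A, resampling and Gaussian knockoffs both act on the data by adding Gaussian noise to the response. Resampling uses a weight and a noise level that may vary with the observation. Knockoffs use constant ones and add a data-independent penalty. Under Assumption B, independent knockoffs are equivalent to subsampling.

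In the Gaussian lasso model, Theorem 3 explains the comparison in [1]. dKO is one member of the family of SS procedures, so comparing it with bootstraps of size $M$ and $2M$ compares three members of that family. The matching parameters depend on the law of the data. The theorem concerns attainable power, and it does not transfer the finite-sample error guarantees of knockoffs to SS.

Several questions remain open. Our results allow $o(N)$ exceptional variables, so they do not address very sparse signals. The pure lasso is treated only for iid Gaussian designs. For general data the noise-injected problem is still $N$-dimensional, not a single-body problem. Finally, for knockoffs correlated with the data we obtain the description (12), but no ordering of power against SS.

## Appendix: Convergence of the iteration to the lasso

The argument adapts that of [21] to unbounded weights. Fix one run in Sec. 5, with penalty $\lambda_*=\alpha f_1\vartheta$ and minimizer $\hat\beta$. Put

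$$\hat u=c(y-\mathbf X\hat\beta),\qquad\hat s=\mathbf X^\top\hat u/\lambda_*\in\partial\|\hat\beta\|_1,\qquad\hat Y=\hat\beta+\vartheta\hat s .$$

Then $\hat\beta=\eta_\vartheta(\hat Y)$.

**Lemma 3.** *$\|\hat Y-Y^t\|/\sqrt N\to0$ in probability, as $N\to\infty$ and then $t\to\infty$.*

*Proof.* For a standard Gaussian $m\times n$ matrix with $k=n-m+1\ge1$, the least singular value is at most $\zeta\sqrt n$ with probability at most $(\zeta n)^k/k!$ [24, Lemma 4.1]. A union bound gives the following for each $b>0$. With probability tending to one, $\|\mathbf X\|\le C$, and every submatrix of $\mathbf X$ whose dimensions differ by at least $bN$ has least singular value at least $1/C$.

Put $s^t=(Y^t-\beta^t)/\vartheta\in\partial\|\beta^t\|_1$, and

$$\delta=\hat\beta-\beta^t,\quad\nu=\hat u-f_1\gamma r^{t-1},\quad p=r^t-r^{t-1},\quad q=\alpha f_1(\beta^t-\beta^{t-1}).$$

By (18), we may assume $\|p\|,\|q\|\le\zeta\sqrt N$ with $\zeta$ arbitrarily small. The iteration gives

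$$\nu=c(p-\mathbf X\delta),\qquad\mathbf X^\top\nu=\lambda_*(\hat s-s^t)-q .\tag{19}$$

Let $\Omega=(\|\nu\|+\|\delta\|)/\sqrt N$. It follows from (19) that

$$\sum_{c_\mu>0}\frac{\nu_\mu^2}{c_\mu}+\lambda_*\sum_i(\hat s_i-s_i^t)\delta_i=p\cdot\nu+q\cdot\delta\le\zeta\Omega N .\tag{20}$$

Every term on the left is nonnegative.

Let $M_+$ be the number of rows with $c_\mu>0$, and define

$$S=\{i:|s_i^t|>1-b\},\qquad J=\{i:|\beta_i^t|\ge b\},\qquad\mathcal H=\{\mu:c_\mu>L\}.$$

By (17) and Cauchy–Schwarz, $\varrho_*<\alpha\,\mathbb P(c>0)$. The limiting law of $Y^t$ does not depend on $t$. So we can fix $b$ and $L$, independently of $t$, such that with probability tending to one

$$|S|+3bN\le M_+,\qquad|J|\ge2bN,\qquad|\mathcal H|\le bN .$$

*Bound on $\delta$.* For $i\notin S$ we have $(\hat s_i-s_i^t)\delta_i\ge b|\delta_i|$, so $\|\delta_{S^c}\|_1\le C\zeta\Omega N$. Enlarge $S$ by the $\lceil bN\rceil$ largest entries of $\delta_{S^c}$. The remaining entries have Euclidean norm at most $C\zeta\Omega\sqrt N$. Positive weights are at least 1, so by (19) and (20), $\mathbf X\delta$ restricted to the $M_+$ rows has norm at most $(\zeta+\sqrt{\zeta\Omega})\sqrt N$. The singular value bound gives

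$$\|\delta\|\le C\big(\zeta+\sqrt{\zeta\Omega}+\zeta\Omega\big)\sqrt N .$$

*Bound on $\nu$.* For $i\in J$ we have $(\hat s_i-s_i^t)\delta_i\ge b|\hat s_i-s_i^t|$, so $\|(\hat s-s^t)_J\|^2\le C\zeta\Omega N$. By (19),

$$\|\mathbf X_J^\top\nu\|\le C(\zeta+\sqrt{\zeta\Omega})\sqrt N .$$

By (20), $\|\nu_{\mathcal H^c}\|^2\le L\zeta\Omega N$. The singular value bound for $\mathbf X_{\mathcal H,J}$ then gives $\|\nu\|\le C(\zeta+\sqrt{\zeta\Omega})\sqrt N$.

Together, $\Omega\le C(\zeta+\sqrt{\zeta\Omega}+\zeta\Omega)$, so $\Omega\le C\zeta$ for small $\zeta$. By (19), also $\|\hat s-s^t\|\le C\zeta\sqrt N$. Since $\hat Y-Y^t=\delta+\vartheta(\hat s-s^t)$, the lemma follows. ∎
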